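# Tokenization without a Syllabifier: Unsegmented Strings Determine Every Balanced Lexicon of a Generic Markov Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Syllable-level unsupervised speech recognition (UASR) starts from text that has already been cut into syllables. This requires knowledge of the script, and it is especially hard when vowels are not written. We prove that the distribution of raw strings can determine the cuts. In our model, a hidden Markov chain produces syllables, and each syllable is rendered as a random nonempty string of bounded length. Different syllables may have the same rendering, and a string may have many segmentations. We require the lexicon to be *balanced*. For ordinary spelling this means that, for any letters $a,b$, at most half of the entries end in $a$, begin with $b$, or contain $ab$. For every balanced lexicon and almost every chain, the smallest model of the unsegmented strings has the true inventory and the true distribution of boundaries. If the speech and text lexicons are both balanced, the two unpaired marginals also determine the pronunciation dictionary and the Bayes-optimal recognizer. For a class of lexicons that includes deterministic spellings and generic acoustic models, we compute the alignment in polynomially many arithmetic operations from weighted automata for the exact marginals.

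## 1 Introduction

UASR learns to transcribe speech from recordings and text that were collected separately. Most successful systems first turn the text into phonemes with a grapheme-to-phoneme converter, or G2P (Baevski et al., 2021). This is a demanding requirement for the languages that need UASR most.

SylCipher (Wang et al., 2025) removes the G2P by working with syllables. It fits speech and text with one model of limited capacity, and its authors prove that this compression aligns the two modalities. Their theorem assumes syllabified text, correct speech boundaries, one-hot features, and a one-to-one correspondence between spoken and written units. They leave language-universal tokenization as an open problem and point to Hebrew and Arabic, whose scripts omit vowels. In later experiments, units derived from byte-pair encoding perform worse than rule-based syllables in four languages (Wang et al., 2026).

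The difficulty is easy to see. The consonant string *ktb* could be *ka-ta-ba*, *ka-tab* or *kut-bi*. It reveals neither the syllables nor their number. Speech has homophones and no boundary marks either. Neither modality is then a function of the other, and the two have no common time index.

In this work, we show that compression can find the units as well as align them. We minimize the total length of the lexicon and then the number of its entries. For a generic Markov language with a balanced lexicon, this criterion has the correct tokenization as its only solution. It is given no inventory, no boundaries, no bound on token length and no information about the script.

Our contributions are as follows.

1. We prove that **one unsegmented modality determines its own tokenization**, for every balanced lexicon and almost every Markov language (Theorem 1 and Proposition 1). Competing models need not be balanced or generic.
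2. Under the same conditions on both modalities, we deduce that **unpaired raw speech and raw text determine their joint distribution** (Theorem 2). When the model size is known, this is stable under sampling error and small domain mismatch (Corollary 1).
3. We give a **polynomial-time algorithm** for the balanced lexicons that are *factorable*, in exact arithmetic and with the marginals given as weighted automata (Theorem 3).

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the criterion, its guarantees and the algorithm. Section 5 works through examples, and Section 6 concludes. The appendices contain the proofs.

## 2 Related work

**Unsupervised speech recognition.** Wang et al. (2023) give conditions for identifying a map from speech units to text units, based on the rank of the positional unigram matrix. Wang et al. (2025) use these conditions to analyze their entropy constraint. Yang et al. (2026) allow noisy speech units and bound the excess error, with known labels and sequences of equal length. All three take the text units as given. Our final matching step uses their rank condition. The new part is the recovery of the units to which it is applied.

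**Segmentation and decipherment.** Finding boundaries from distributional evidence goes back to Harris (1955), and finding a lexicon by compression to de Marcken (1996), among others. Aldarrab and May (2022) and Gupta (2026) give practical methods for unsegmented ciphers. We know of no published identifiability theorem that allows an unknown inventory, shared spellings and ambiguous concatenation together.

**Hidden Markov models and automata.** Our model is a segment model (Ostendorf et al., 1996). Identifiability and realization are well understood when each state emits one symbol (Ito et al., 1992; Allman et al., 2009; Huang et al., 2016). Applied here, realization theory gives a symbol-level automaton up to a change of basis, which does not say where a syllable ends. We use standard facts about weighted automata (Berstel and Reutenauer, 2011). Our comparison of leading terms follows the idea of Cohn's weak algorithm (Cohn, 2006), and we use Amitsur's theorem on generic matrices (Rowen, 1980).

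## 3 Unsupervised speech recognition without tokens

**Languages and lexicons.** A *language* on $n$ syllables consists of a probability row vector $\alpha$ and a substochastic $n\times n$ matrix $M$. A sentence starts from $\alpha$, moves according to $M$, and stops with probabilities $\beta=(I-M)\mathbf 1$. The true language has spectral radius below one. We do not require this of competing models.

A *lexicon* $g=(g_1,\dots,g_n)$ assigns to each syllable a finitely supported distribution on nonempty strings over a finite alphabet. Each occurrence of a syllable is rendered independently. With $G(w)=\operatorname{diag}(g_i(w))$, the *segmented law* is
$$
p(w_1|\cdots|w_k)=\alpha\,G(w_1)\,M\,G(w_2)\cdots M\,G(w_k)\,\beta. \tag{1}
$$
We observe only the *raw law* $p(w)$, the sum of (1) over all segmentations of $w$.

In UASR, the text has lexicon $g$ and the speech has lexicon $h$, over an alphabet of quantized frames. The two renderings are independent given the syllables. The *aligned law* is (1) with $G(w)$ replaced by $H(x)G(y)$, where $H(x)=\operatorname{diag}(h_i(x))$. It describes speech, text and their syllable alignment jointly. The learner sees only the raw marginals $p_X$ and $p_Y$.

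**Size.** We view a function $f$ on strings as a series $\sum_w f(w)w$ in noncommuting letters. Thus $g_i$ is a polynomial of some degree $d_i\ge1$, and multiplication is independent concatenation. Write $\varepsilon$ for the empty string, and define quotients by $(u^{-1}f)(w)=(fw^{-1})(u)=f(uw)$. Put
$$
K(f)=\operatorname{span}\{u^{-1}f:u\neq\varepsilon\},\qquad s(f)=\dim K(f),\qquad s(g)=\sum_i s(g_i).
$$
For a deterministic spelling, $s(g)$ is the number of letters in the lexicon. In general $1\in K(g_i)$ and $s(g_i)\ge d_i$, as one sees by taking quotients by the prefixes of a longest string.

**Atoms.** The *leading form* $\bar f$ of a nonzero polynomial is its homogeneous part of highest degree. Up to scalars, a nonzero homogeneous polynomial is a unique ordered product of irreducible ones, which we call *atoms* (see Appendix C). We identify proportional atoms.

The atoms of $\bar g_i$ have a simple description. Condition the rendering on its maximal length, and cut it wherever the two sides are independent. The atoms of a deterministic spelling are its letters.

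For atoms $a,b$, define the *junction set*
$$
J(a,b)=\{i:\ \bar g_i\text{ ends with }a,\text{ or begins with }b,\text{ or contains }ab\}.
$$
A lexicon is **balanced** if $|J(a,b)|\le n/2$ for all $a,b$. This counts entries and does not involve their frequencies.

## 4 Tokenization via lexicon compression

### 4.1 Training: the smallest model that fits

Primes denote a competing model. For one modality, we solve
$$
\text{minimize }\big(s(g'),\,n'\big)\text{ lexicographically}\quad\text{subject to}\quad p'=p. \tag{2}
$$
Both terms matter. Splitting a deterministic lexicon into single letters preserves its size, so size alone cannot locate boundaries.

**Theoretical guarantee.** We use three conditions on the true model.

- **(A1)** $M$ is invertible and the model is *tight*, meaning $s(p)=s(g)$.
- **(A2)** For every junction set $J$, the submatrices $M[J^c,J]$ and $M[J,J^c]$ have rank $|J|$.
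- **(A3)** The positional unigram vectors $\alpha,\alpha M,\dots,\alpha M^{n-1}$ are linearly independent.

**Proposition 1.** *For every balanced lexicon, (A1)–(A3) hold for Lebesgue-almost every language $(\alpha,M)$.*

The lexicon is fixed before the language is chosen. It may therefore have exact homographs, or entries that are concatenations of other entries.

**Theorem 1.** *Assume (A1) and (A2), and let $(\alpha',M',g')$ be any model with the same raw law. Then $s(g')\ge s(g)$. If equality holds, then $n'\ge n$. If also $n'=n$, there is an invertible real matrix $Q$ such that*
$$
\alpha'=\alpha Q,\qquad M'=Q^{-1}MQ,\qquad G'(w)=Q^{-1}G(w)Q,\qquad \beta'=Q^{-1}\beta. \tag{3}
$$
*Hence every solution of (2) has the true lexicon, as a multiset, and the true segmented law.*

In particular, raw text determines how many syllables share each spelling. It also determines the posterior over segmentations of every sentence.

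For UASR, we fit both marginals with a single language:
$$
\text{minimize }\big(s(g')+s(h'),\,n'\big)\text{ lexicographically}\quad\text{subject to}\quad p_X'=p_X,\ \ p_Y'=p_Y. \tag{4}
$$

**Theorem 2.** *Assume (A1) and (A2) for both modalities, and (A3). Every solution of (4) has the true aligned law and the true multiset of pairs $(h_i,g_i)$. If these pairs are distinct, the solution is the true model up to relabeling.*

The pairs $(h_i,g_i)$ are the pronunciation dictionary. The aligned law gives the posterior of text given speech, and so the Bayes-optimal recognizer for any loss. With homophones, zero error is in general impossible even with supervision.

**Finite data and domain mismatch.** Let $\Theta$ be the set of models with $n$ syllables, $s(g')\le s(g)$ and $s(h')\le s(h)$. For $\theta'\in\Theta$, put
$$
\Delta(\theta')=\|p'_X-p_X\|_\infty+\|p'_Y-p_Y\|_\infty .
$$
Let $\operatorname{err}(\theta')$ be the total variation distance between its aligned law and the true one. Nontermination counts as an extra outcome.

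**Corollary 1.** *Under the assumptions of Theorem 2, there are $C<\infty$ and $\kappa\in(0,1]$, depending on the true model, such that $\operatorname{err}\le C\Delta^\kappa$ on $\Theta$.*

*Suppose each corpus has $m$ independent sentences from a law within total variation $\delta$ of the true marginal. Let $\hat\theta\in\Theta$ minimize $\Delta$ with $p_X,p_Y$ replaced by the empirical laws. Then*
$$
\mathbb E\operatorname{err}(\hat\theta)\le 4C(\delta+m^{-1/2})^\kappa .
$$

### 4.2 Inference by linear algebra

Call a lexicon **factorable** if each entry is a product $g_i=o_{i,1}\cdots o_{i,r_i}$ of *blocks*. A block is a finitely supported distribution on nonempty strings whose leading form is an atom. Letters and noisy letters are blocks. So is a phone of random duration whose longest realizations cannot be cut into independent parts. The algorithm is not told the blocks.

The input is a weighted automaton for $p$. Standard minimization gives the space $W=K(p)$, of dimension $D$, and the matrices $A_\ell$ of the maps $f\mapsto\ell^{-1}f$, one for each letter $\ell$. They act on row vectors. For a projection $\Pi$ on $W$, define operators on its image by
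$$
U_\Pi(\ell_1\cdots\ell_k)=\Pi A_{\ell_1}(I-\Pi)A_{\ell_2}\cdots(I-\Pi)A_{\ell_k}\Pi,
\qquad M_\Pi=\sum_{1\le|w|\le D}U_\Pi(w).
$$

1. **Find block boundaries.** Draw independent standard Gaussian matrices $Z_\ell$ of size $\nu=2D+2$, and form $\mathbf A=\sum_\ell A_\ell\otimes Z_\ell$. Let $B$ consist of the rows $x$ for which all rows of $x\otimes I$ lie in the row space of $\mathbf A^{D\nu}$. Define $B^*$ in the same way using columns. Let $\Pi_0$ project onto $B$ along the annihilator of $B^*$.
2. **Merge blocks into syllables.** On $B$, form $E(w)=M_{\Pi_0}^{-1}U_{\Pi_0}(w)$ and $\tilde E(w)=U_{\Pi_0}(w)M_{\Pi_0}^{-1}$. Let $S$ and $S^*$ be the spans of the common row and column eigenvectors of all these operators. Let $\Pi$ be $\Pi_0$ followed by the projection onto the annihilator of $S^*$ along $S$.
3. **Read out.** Solve $\lambda A_\ell=\ell^{-1}p$, for all $\ell$, for $\lambda\in W$. Return $\lambda$, the operators $U=U_\Pi$, and the functional $\omega:f\mapsto f(\varepsilon)$.
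4. **Align.** Do this for both modalities. Write each output in the basis $\lambda M_\Pi,\dots,\lambda M_\Pi^n$, where $n=\operatorname{rank}\Pi$. Use $U_X(x)M_\Pi^{-1}U_Y(y)$ as the operator for an aligned pair of tokens.

In step 2, $E$ describes the previous block and $\tilde E$ the next one. The two families commute inside a syllable and fail to commute at its boundary.

**Theorem 3.** *Suppose the lexicon is factorable and (A1), (A2) hold. With probability one, steps 1–3 give*
$$
p(w_1|\cdots|w_k)=\lambda U(w_1)\cdots U(w_k)\,\omega .
$$
*If both modalities satisfy these hypotheses and (A3) holds, step 4 gives the aligned law in the same form. The number of real arithmetic operations and zero tests is polynomial in the sizes of the input automata and alphabets.*

The probability of a speech–text pair then follows by dynamic programming over pairs of cut positions.

## 5 Examples

**Scripts without vowels are covered.** Take $k\ge5$ consonants, $v$ vowels, and all $n=kv(k+1)$ syllables of the forms CV and CVC. Write only the consonants. Each spelling is shared by $v$ syllables, and a long sentence has exponentially many segmentations. Exactly $n/k$ entries end in a given consonant, $n/k$ begin with one, and $v$ contain a given pair. Thus $|J(a,b)|\le 2n/k+v\le 13n/30$. The lexicon is balanced and factorable, so for almost every language the consonant stream reveals the inventory and the segmented law.

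**Noisy speech of variable duration is covered.** Take at least two frame symbols and fix the maximal durations. A leading form is reducible only if one of its prefix–suffix coefficient matrices has rank one. Almost every rendering is therefore a single block. A lexicon of single blocks is balanced whenever no leading form is shared by more than $n/4$ syllables. Large homophone classes are allowed, and all renderings may have the same support. If such a speech lexicon accompanies the script above, Theorem 2 recovers the pronunciations of each spelling, including the unwritten vowels.

**Balance cannot simply be dropped.** Take one letter $z$ and $g=(z,z^2)$. The raw law is
$$
\frac{\alpha_1\beta_1z+\alpha_2\beta_2z^2+\gamma z^3}{1-M_{11}z-M_{22}z^2+\det(M)z^3},
$$
where $\gamma$ is fixed by normalization. The other five coefficients have Jacobian $\pm(\alpha_2\beta_1M_{21}-\alpha_1\beta_2M_{12})$ in the five language parameters. The lexicon $(z,(1-\eta)z^2+\eta z)$ also gives a normalized ratio of cubics. By the implicit function theorem, for almost every language it can reproduce the same raw law when $\eta>0$ is small. It has the same size and the same number of entries.

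## 6 Conclusion

For generic Markov languages with balanced lexicons, tokenization is determined by the raw distribution, and one compression criterion finds it for both speech and text. Within this model, UASR needs no G2P, syllabifier or boundary detector, even if both modalities are ambiguous.

**Limitations.** The recovered units are those at which the source is Markov and the renderings are independent. Whether these are the syllables of a natural language is an empirical question, and we report no experiments. Sparse or low-rank transition matrices may violate (A1) or (A2). Empty and unbounded renderings are excluded, and we do not claim that the threshold $n/2$ is optimal. The constants in Corollary 1 are not explicit, and Theorem 3 starts from exact automata, so we do not prove polynomial sample complexity. An efficient algorithm for lexicons that are not factorable remains open.

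## A Proof of Theorem 1

Let $G=\operatorname{diag}(g_i)$ and $\Psi=(I-MG)^{-1}\beta$, a column of formal series. Its $i$th entry is the law of what follows syllable $i$. We have
$$
\Psi=\beta+MG\Psi,\qquad p=\alpha G\Psi .
$$
When $M$ is invertible, put $N=M^{-1}$ and $L=N-G$, so that $L\Psi=N\beta$.

A row or column of polynomials is *short* if its $i$th entry has degree below $d_i$. Let $\mathcal K$ be the space of rows $x$ with $x_i\in K(g_i)$. It has dimension $s(g)$, contains the constant rows, and consists of short rows.

For invertible $M$, condition (A2) says the following:

> (∗) No nonzero column $c$ has both $c$ and $Nc$ supported in one junction set. The same holds for rows $c$ and $cN$.

The *mirror image* of a statement is obtained by reversing all strings and transposing all matrices. This reverses products and preserves (∗).

We need two lemmas, proved in Appendices B and C.

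**Lemma 1.**

1. *Every model satisfies $K(p)\subseteq\mathcal K\Psi$. Hence $s(p)\le s(g)$, and for a tight model $x\mapsto x\Psi$ is a bijection from $\mathcal K$ to $K(p)$.*
2. *Under (A1), if $x$ is a polynomial row and $x\Psi$ is a polynomial, then $x=yL$ for a polynomial row $y$.*
3. *Under (A1), $K(p)$ contains no nonzero polynomial, and every tight model of $p$ has an invertible transition matrix.*

**Lemma 2 (rigidity).** *Let $L=N-G$ and $L'=N'-G'$ come from two models, the first satisfying (∗). If $LQ=PL'$ for polynomial matrices $P,Q$ with $\deg Q_{jk}<d'_k$, then $Q$ is constant.*

*Proof of Theorem 1.* Lemma 1 gives $s(g')\ge s(p)=s(g)$. Suppose equality holds. Then the competing model is tight and $M'$ is invertible.

Each $\Psi_j$ lies in $K(p)=\mathcal K'\Psi'$, so $\Psi=Q\Psi'$ with $\deg Q_{jk}<d_k'$. Since $LQ\Psi'=N\beta$ is constant, Lemma 1(2) for the competing model gives $LQ=PL'$. By Lemma 2, $Q$ is constant. The $\Psi_j$ are linearly independent, so $Q$ has rank $n$, and $n'\ge n$.

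Now suppose $n'=n$. Then $\Psi'=Q^{-1}\Psi$, and Lemma 1(2) for the true model gives
$$
L'Q^{-1}=P'L. \tag{5}
$$
Let $P'_{ki}$ have the largest degree in row $k$ of $P'$. The $(k,i)$ entry on the right of (5) has degree $\deg P'_{ki}+d_i$, and the one on the left has degree at most $d_k'$. So all of row $k$ has degree below $d'_k$. The mirror image of Lemma 2 now shows that $P'$ is constant.

Separating the constant terms in (5) gives $N'Q^{-1}=P'N$ and $G'Q^{-1}=P'G$. Summing the coefficients of the second identity over all strings gives $P'=Q^{-1}$. This proves the formulas for $M'$ and $G'$ in (3). Also $\beta'=\Psi'(\varepsilon)=Q^{-1}\beta$.

The two expressions for $p$ give $cG\Psi=0$, where $c=\alpha-\alpha'Q^{-1}$. Taking quotients by letters and using tightness gives $c\,\ell^{-1}G=0$ for every $\ell$. Hence $c=0$, which completes (3).

Substituting (3) into (1) shows that the segmented laws agree. Finally, $GQ=QG'$ forces $g_i=g'_k$ whenever $Q_{ik}\neq0$. The support of an invertible matrix contains a permutation, so the lexicons agree as multisets. ∎

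## B Proof of Lemma 1

For a polynomial row $x$ and a letter $\ell$, define
$$
xA_\ell=\ell^{-1}x+x(\varepsilon)M\,\ell^{-1}G,
$$
and let $A_u$ be the composition along a string $u$. Then $u^{-1}(x\Psi)=(xA_u)\Psi$, and each $A_\ell$ preserves $\mathcal K$. Since $\ell^{-1}p=\alpha(\ell^{-1}G)\Psi$, part 1 follows. For a tight model, these maps on $\mathcal K$ are the $A_\ell$ of Section 4.2.

For part 2, the definition gives
$$
x=x(\varepsilon)ML+\sum_\ell \ell\,(xA_\ell).
$$
Iterating, $x$ equals $\sum_{|u|=k}u\,(xA_u)$ plus a left multiple of $L$, for every $k$. Take $k$ larger than the degrees of $x$ and $x\Psi$. Then $xA_u\in\mathcal K$, because $xA_u-u^{-1}x\in\mathcal K$ by induction. Also $(xA_u)\Psi=0$. Tightness gives $xA_u=0$, as required.

For part 3, suppose $x\in\mathcal K$ and $x\Psi$ is a polynomial. Then $x=yL$. If $y\neq0$ and $y_i$ has the largest degree, then $\deg x_i\ge d_i$, which is impossible. So $x=0$.

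Finally, suppose a tight model of $p$ has $cM'=0$. Then $c\Psi'=c\beta'$ is a constant in $K(p)$, so it is zero. Tightness gives $c=0$. ∎

## C Proof of Lemma 2

**Homogeneous factorization.** Suppose $f_1f_2=f_3f_4$, with all four nonzero and homogeneous and $\deg f_1\le\deg f_3$. Take the right quotient by a string in the support of $f_4$. This gives $f_3=f_1e$ for a homogeneous $e$, and then $f_2=ef_4$. By induction, factorization into atoms is unique up to scalars. We can thus treat leading forms as words in the atoms.

**Matrix substitution.** We substitute $\nu\times\nu$ matrices $Z=(Z_\ell)$ for the letters. Call $Z$ *good* for a lexicon if the following holds for all nonzero left and right quotients of the $\bar g_i$, including the $\bar g_i$ themselves: each has an invertible value at $Z$, and any two of equal degree that are not proportional have values that are not proportional.

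Almost every $Z$ is good when $\nu\ge2\max_i d_i+2$. To see this, take a string $w$ of length $k$, and let $Z_\ell$ have a one in position $(j-1,j)$ exactly when $w_j=\ell$, and zeros elsewhere. The $(0,k)$ entry of $f(Z)$ is then $f(w)$. So a nonzero quotient does not vanish identically. A direct sum of two such substitutions separates any nonproportional pair, so proportional values occur only on a proper algebraic subset. Invertibility follows from Amitsur's theorem: if a noncommutative polynomial does not vanish identically on real $\nu\times\nu$ matrices, then neither does its determinant (Rowen, 1980, Section 3.2).

From now on, limits and orders of growth refer to evaluation at $tZ$, for good $Z$, as $t\to\infty$. We have $g_i^{-1}=O(t^{-d_i})$ and
$$
L^{-1}=-G^{-1}(I-NG^{-1})^{-1}=-(I-G^{-1}N)^{-1}G^{-1}.
$$
Therefore
$$
xL^{-1}\to0\ \text{ and }\ L^{-1}y\to0\ \text{ for short }x,y,\qquad (L^{-1})_{ij}=O(t^{-d_j}). \tag{6}
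$$

**Lemma 3.** *Let $f\ne0$ be a polynomial of degree $e<d_j$. Suppose some matrix function $\eta(t)$ satisfies $(u^{-1}g_j)\eta+u^{-1}f\to0$ for every string $u$. Then $\bar f$ is a left factor of $\bar g_j$.*

*Proof.* Taking $u=\varepsilon$ and dividing by $t^e$ shows that $-t^{d_j-e}\eta$ converges to $\Omega=\bar g_j(Z)^{-1}\bar f(Z)$. Taking $|u|=e$ then gives
$$
(u^{-1}\bar g_j)(Z)\,\Omega=f(u)I .
$$
Some such $f(u)$ is nonzero, so $\Omega$ is invertible. Since $Z$ is good, there is one polynomial $\rho$ with $u^{-1}\bar g_j=f(u)\rho$ for all $|u|=e$. Hence $\bar g_j=\sum_{|u|=e}u\,(u^{-1}\bar g_j)=\bar f\rho$. ∎

*Proof of Lemma 2.* We first constrain $P$. We then show that a nonconstant column of $Q$ contradicts (∗).

**Step 1.** *Every nonzero linear combination of the entries in row $j$ of $P$ has degree below $d_j$, and its leading form is a left factor of $\bar g_j$.*

If $P_{jk}$ has the largest degree in its row, then $\deg(PL')_{jk}=\deg P_{jk}+d_k'$. Since $\deg(LQ)_{jk}<d_j+d'_k$, the degree bound follows.

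Row $j$ of the hypothesis reads $g_jQ_j+P_jL'=(NQ)_j$. The right side is short for the competing model. For any polynomials,
$$
u^{-1}(f_1f_2)=(u^{-1}f_1)f_2+\sum_{u=u_1u_2,\ u_2\ne\varepsilon}f_1(u_1)\,u_2^{-1}f_2, \tag{7}
$$
and the sum has degree below $\deg f_2$. Hence $(u^{-1}g_j)Q_j+(u^{-1}P_j)L'$ is short for the competing model, for every $u$.

Choose $Z$ good for both lexicons, and multiply on the right by $L'^{-1}v$ for a real column $v$. By (6),
$$
(u^{-1}g_j)\,Q_jL'^{-1}v+u^{-1}(P_jv)\to0 .
$$
Lemma 3 with $f=P_jv$ proves the claim.

**Step 2.** Suppose the largest degree in column $k$ of $Q$ is $q\ge1$. Write
$$
f=g'_k,\qquad x_j=P_{jk},\qquad y_j=Q_{jk},\qquad z_j=(PN')_{jk},\qquad r_j=(NQ)_{jk}.
$$
The $(j,k)$ entry of the hypothesis is
$$
g_jy_j+z_j=x_jf+r_j. \tag{8}
$$
Here $y_j$ and $r_j$ have degree at most $q<\deg f$, and Step 1 applies to $z_j$.

If $\deg y_j=q$, then $g_jy_j$ has larger degree than both $z_j$ and $r_j$, so $\bar g_j\bar y_j=\bar x_j\bar f$. It follows that $\bar f=\sigma\tau$ with $\deg\tau=q$ and $\deg\sigma\ge1$. This factorization does not depend on $j$, up to scalars, so we fix it. For each such $j$ we get $\bar y_j=c_j\tau$ and $\bar g_j\propto\bar x_j\sigma$. Put $c_j=0$ for the other $j$.

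Let $a$ be the last atom of $\sigma$ and $b$ the first atom of $\tau$. The column $c$ is nonzero and is supported on entries that end with $a$.

**Step 3.** *$Nc$ is also supported in $J(a,b)$.*

The part of $r_j$ of degree $q$ is $(Nc)_j\tau$. Suppose $(Nc)_j\neq0$. The right side of (8) has leading form proportional to $\tau$ if $x_j=0$, and to $\bar x_j\sigma\tau$ otherwise. The left side has leading form $\bar z_j$ if $y_j=0$, and $\bar g_j\bar y_j$ otherwise. There are four cases.

- If $x_j=0$ and $y_j=0$, then $\tau$ is a left factor of $\bar g_j$ by Step 1. So $\bar g_j$ begins with $b$.
- If $x_j=0$ and $y_j\ne0$, then $\bar g_j$ is a left factor of $\tau$. Again it begins with $b$.
- If $x_j\neq0$ and $y_j=0$, then $\bar x_j\sigma\tau$ is a left factor of $\bar g_j$ by Step 1. So $\bar g_j$ contains $ab$.
- If $x_j\neq0$ and $y_j\neq0$, then $\bar g_j\bar y_j=\bar x_j\sigma\tau$ with $\deg y_j\le\deg\tau$. So $\bar g_j$ is $\bar x_j\sigma$ followed by a left factor of $\tau$, possibly trivial. It ends with $a$ or contains $ab$.

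In every case $j\in J(a,b)$. This contradicts (∗), so $Q$ is constant. ∎

## D Proof of Proposition 1

For almost every $M$, all minors are nonzero. This gives invertibility, and it gives (A2) because $|J|\le|J^c|$.

Condition (A3) is the nonvanishing of a polynomial in $(\alpha,M)$. Since $s(p)\le s(g)$ always holds, tightness follows from the nonvanishing of one minor of order $s(g)$ of the matrix $(p(uw))_{u\neq\varepsilon,\,w}$. That minor is also a polynomial in $(\alpha,M)$. It is therefore enough to find one language with both properties.

Take $\alpha$ uniform and $M=\operatorname{diag}(\mu_i)$, with distinct $\mu_i\in(0,1)$ to be chosen. Then (A3) holds by Vandermonde's determinant.

Choose a basis $(e_{i,k})_k$ of $K(g_i)$, and write $u^{-1}g_i=\sum_k e^*_{i,k}(u)e_{i,k}$ for $u\neq\varepsilon$. For each $i$, the polynomials $e^*_{i,k}$ are linearly independent, have degree at most $d_i$, and have no constant term. Conditioning on the syllable that contains the last letter of $u$ gives
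$$
p(uw)=\sum_{i,k}\alpha_i\beta_i\,\big[(1-\mu_ig_i)^{-1}e^*_{i,k}\big](u)\,\big[e_{i,k}(1-\mu_ig_i)^{-1}\big](w).
$$
The rank is $s(g)$ if each of the two bracketed families is linearly independent.

Fix $i$. We claim that the spaces $K(g_i)(1-\mu g_i)^{-1}$, for $\mu\in(0,1)$, form a direct sum. Suppose $\sum_l f_l(1-\mu^{(l)}g_i)^{-1}=0$, with $f_l\in K(g_i)$ and distinct $\mu^{(l)}$. Multiply on the right by the product of the denominators, which commute. Reducing modulo left multiples of $1-\mu^{(1)}g_i$ shows that
$$
f_1\prod_{l\neq1}\big(1-\mu^{(l)}/\mu^{(1)}\big)
$$
is such a multiple. Since $\deg f_1<d_i$, we get $f_1=0$. The same applies to every $f_l$.

The mirror argument works for the span of the $e^*_{i,k}$. Indeed, a nonzero multiple of $1-\mu g_i$ of degree at most $d_i$ has a nonzero constant term.

Only finitely many summands of a direct sum can meet a given finite-dimensional space nontrivially. We can therefore choose $\mu_1,\dots,\mu_n$ in turn, avoiding finitely many values each time, so that both families remain independent. ∎

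## E Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The true model is feasible for (4). By Theorem 1, a solution has $s(g')=s(g)$, $s(h')=s(h)$ and $n'=n$. Let $Q_X$ and $Q_Y$ be the matrices in (3) for the two modalities. The competing language is shared, so
$$
\alpha M^kQ_X=\alpha'M'^k=\alpha M^kQ_Y\qquad(k\ge0).
$$
By (A3), $Q_X=Q_Y=:Q$. Thus $H'(x)G'(y)=Q^{-1}H(x)G(y)Q$, and the aligned laws agree.

Moreover, $Q_{ik}\ne0$ implies $(h_i,g_i)=(h'_k,g'_k)$, so the multisets of pairs agree. If the pairs are distinct, $Q$ has one nonzero entry in each row and column. From $Q\beta'=\beta$ we get $(I-M)Q\mathbf 1=(I-M)\mathbf 1$. Hence $Q\mathbf 1=\mathbf 1$, and $Q$ is a permutation matrix. ∎

*Proof of Corollary 1.* Degrees are bounded on $\Theta$, and the size constraints are closed rank conditions. So $\Theta$ is compact and semialgebraic. By Hilbert's basis theorem, the set $\Theta_0=\{\Delta=0\}$ is defined within $\Theta$ by the equations for finitely many strings.

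We use the Łojasiewicz inequality (Bochnak et al., 1998, Section 2.6). If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C_1|f_1|^\kappa$ for some $C_1$ and $\kappa\in(0,1]$. Take $f_1$ to be the largest discrepancy on those finitely many strings, and $f_2$ to be the distance to $\Theta_0$. This gives
$$
\operatorname{dist}(\theta',\Theta_0)\le C_1\Delta(\theta')^\kappa .
$$

Let $\theta_0\in\Theta_0$ be nearest to $\theta'$. It solves (4), so it has the true aligned law. Run the two models together, coupling each random draw optimally. Each draw causes a first disagreement with probability $O(\|\theta'-\theta_0\|)$. The expected number of draws under $\theta_0$ is the same finite number as under the true model. Hence $\operatorname{err}(\theta')\le C\Delta(\theta')^\kappa$.

An empirical law is at expected $\ell_2$ distance at most $m^{-1/2}$ from its source. The triangle inequality and the choice of $\hat\theta$ give $\mathbb E\Delta(\hat\theta)\le4(\delta+m^{-1/2})$. Jensen's inequality finishes the proof. ∎

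## F Proof of Theorem 3

**The block model.** Regard each pair $(i,k)$, $1\le k\le r_i$, as a syllable with rendering $o_{i,k}$. It moves to $(i,k+1)$ if $k<r_i$, and $(i,r_i)$ moves to $(j,1)$ with probability $M_{ij}$. This model has raw law $p$. Its transition matrix $M_0$ is invertible, since it equals $I\oplus M$ after permuting rows and columns.

The block model is tight because, for renderings $o,o'$,
$$
K(oo')=K(o)\,o'\oplus K(o'). \tag{9}
$$
The inclusion $\subseteq$ follows from (7), and the sum is direct by degrees. For the converse, let $u$ be a longest string in the support of $o$, and let $v\neq\varepsilon$. By (7), $(uv)^{-1}(oo')$ equals $o(u)\,v^{-1}o'$ plus a combination of quotients of $o'$ by longer strings. Downward induction on $|v|$ gives $K(o')\subseteq K(oo')$. Then (7) gives $K(o)o'\subseteq K(oo')$.

**Step 1.** In this step only, the symbols $g_j,d_j,\mathcal K,M,N,L$ refer to the block model, so every $\bar g_j$ is an atom. Identify $W$ with $\mathcal K$. We show that $\Pi_0$ is the map $x\mapsto x(\varepsilon)$. Since $d_j\le D$, the matrices $Z$ are good with probability one.

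Split $\mathbf A$ into its invertible and nilpotent parts. On the first, $(I-t\mathbf A)^{-1}\to0$. On the second, it is a polynomial in $t$ with constant term $I$. So a row $\zeta$ lies in the row space of $\mathbf A^{D\nu}$ exactly when $\zeta(I-t\mathbf A)^{-1}\to0$, and likewise for columns.

For $x\in\mathcal K$ and a functional $\varphi$, let $\Gamma(x,\varphi)=\sum_u\varphi(xA_u)\,u$. Its value at $tZ$, as a rational function of $t$, is $(x\otimes I)(I-t\mathbf A)^{-1}(\varphi\otimes I)$. Thus $x\in B$ exactly when $\Gamma(x,\varphi)\to0$ for all $\varphi$, and $\varphi\in B^*$ exactly when this holds for all $x$.

The functionals $\varphi_{j,w}(x)=x_j(w)$ span the dual of $\mathcal K$. Induction on $u$ gives
$$
xA_u=u^{-1}x+\sum_{u=u_1u_2,\ u_2\ne\varepsilon}(xA_{u_1})(\varepsilon)\,M\,u_2^{-1}G .
$$
With $\xi=\sum_u u\,(xA_u)(\varepsilon)M$, it follows that
$$
\Gamma(x,\varphi_{j,w})=x_jw^{-1}+\xi_j\big(g_jw^{-1}-g_j(w)\big). \tag{10}
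$$
The case $w=\varepsilon$ reads $\xi N=x+\xi G$. So $\xi=xL^{-1}$, which tends to zero by (6). In particular $\Gamma(x,\varphi_{j,\varepsilon})=(\xi N)_j\to0$, and every $\varphi_{j,\varepsilon}$ lies in $B^*$.

*$B$ is the space of constant rows.* If $x$ is constant, then $\xi_j=O(t^{-d_j})$ by (6). So (10) also tends to zero for $w\neq\varepsilon$, and $x\in B$. Conversely, if $x\in B$, then $x_jw^{-1}+\xi_j(g_jw^{-1})\to0$ for all $w$. By the mirror image of Lemma 3, either $x_j=0$ or $\bar x_j$ is a right factor of the atom $\bar g_j$ of smaller degree. So $x_j$ is constant.

*$B^*$ is spanned by the $\varphi_{j,\varepsilon}$.* It is enough to show that any $\varphi=\sum_{j,\,w\neq\varepsilon}c_{jw}\varphi_{j,w}$ in $B^*$ vanishes on $\mathcal K$. Put
$$
y_j=\sum_w c_{jw}\big(g_jw^{-1}-g_j(w)\big),\qquad \eta=L^{-1}y .
$$
The column $y$ is short, so $\eta\to0$. For $u\neq\varepsilon$, let $x$ be the row with $u^{-1}g_j$ in position $j$ and zeros elsewhere. By (10),
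$$
u^{-1}y_j+(u^{-1}g_j)\eta_j=\Gamma(x,\varphi)\to0 .
$$
The left side also tends to zero for $u=\varepsilon$, because $y_j+g_j\eta_j=(N\eta)_j$. By Lemma 3, $y_j$ is constant. It has no constant term, so it is zero. Hence $\varphi(x)=y_j(u)=0$, and these rows $x$ span $\mathcal K$.

This proves that $\Pi_0$ takes constant terms. The definition of $A_\ell$ then gives $U_{\Pi_0}(w)=M_0O(w)$, where $O(w)=\operatorname{diag}(o_{i,k}(w))$. Summing over $w$ gives $M_{\Pi_0}=M_0$.

**Step 2.** We now have $E(w)=O(w)$ and $\tilde E(w)=M_0O(w)M_0^{-1}$. Both are block diagonal with respect to the *final* coordinates $(i,r_i)$ and the remaining *interior* coordinates. Each interior coordinate $(i,k)$ is a common eigenvector, with eigenvalues $o_{i,k}(w)$ and $o_{i,k+1}(w)$. On the final coordinates, the operators are
$$
\operatorname{diag}\big(o_{i,r_i}(w)\big)\qquad\text{and}\qquad M\operatorname{diag}\big(o_{i,1}(w)\big)M^{-1}.
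$$

Suppose these had a common row eigenvector $c$. Then $c$ would be supported on syllables with the same last block, and $cM$ on syllables with the same first block. Let $a$ and $b$ be the leading forms of those two blocks. Both $c$ and $cM$ would be supported in $J(a,b)$, contradicting (A2). The same argument excludes common column eigenvectors.

So $S$ and $S^*$ are spanned by the interior coordinates, and $\Pi$ keeps exactly the constant terms of the final blocks. By (9), this is the map $x\mapsto x(\varepsilon)$ for the original syllable model. Its image is $\mathbb R^n$, on which $U(w)=MG(w)$ and $M_\Pi=M$.

**Steps 3 and 4.** The constant row $\lambda=\alpha M^{-1}$ solves the equations of step 3. Two solutions differ by a constant series in $K(p)$, so the solution is unique by Lemma 1(3). On constant rows, $\omega$ is multiplication by $\beta$. Therefore $\lambda U(w_1)\cdots U(w_k)\omega$ equals (1).

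In both modalities, $\lambda M_\Pi^k$ represents $\alpha M^{k-1}$. By (A3), step 4 expresses the two outputs in the same basis of $\mathbb R^n$. In that basis, $U_X(x)M_\Pi^{-1}U_Y(y)$ represents $MH(x)G(y)$, which gives the aligned law.

**Running time.** Minimization and steps 1, 3 and 4 are linear algebra on matrices of polynomial size. To compute $M_\Pi$, replace each $A_\ell$ in $U_\Pi$ by $\sum_\ell A_\ell$ and sum over the $D$ possible lengths.

In step 2 we need only a basis for the span of the $U_{\Pi_0}(w)$. Close the span of the matrices $\Pi_0A_\ell$ under right multiplication by the matrices $(I-\Pi_0)A_\ell$. This takes at most $D^2$ rounds. Then multiply on the right by $\Pi_0$.

Each of the families $E$ and $\tilde E$ is commuting and diagonalizable. So $S$ is the largest subspace that is invariant under both families and is annihilated by all commutators between them. To find it, start from the common kernel of the commutators and repeatedly intersect with its preimages under the basis operators. This stops within $D$ rounds. The space $S^*$ is found in the same way. ∎
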